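\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Regret Analysis for Learning in Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained regret analysis of UCB-NCS, the learning rule of Singh and Kumar for an unknown scalar plant controlled over a lossy channel of unknown reliability. It uses one value function, one moment bound on the state, and one estimate per episode.\par
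Their $\tilde O(\sqrt T)$ theorem\footnote{$\tilde O$ hides problem dependent constants and powers of $\log(T/\delta)$, where $T$ is the horizon and $\delta$ is the confidence parameter.} is false as printed, and their confidence radii need correction. With corrected radii, we prove the stated rate for exactly those lossy systems for which it holds from every initial controller. For the other lossy systems that satisfy their stability assumption, the same proof gives a substitute bound whose exponent cannot be improved in general.
\end{abstract}

\section{Introduction}
Optimism is a classical approach to the adaptive control of linear quadratic systems~\cite{campi}, and is known to achieve regret of order $\sqrt T$~\cite{as11,al20}. Singh and Kumar~\cite{sk} carried it over to a networked control system (NCS) whose control packets are lost at an unknown rate. Their rule, UCB-NCS, works in episodes of at least $L$ slots. Their main theorem asserts that, given a positive ``margin of stability'', its regret is $\tilde O(\sqrt{LT})$ outside an event of probability $7\delta+T^2/L^\alpha$, where $\alpha>2$. The proof follows~\cite{as11}, introduces eight regret terms, and takes fifteen lemmas. We know of no other analysis of this rule. The closest later work~\cite{sattar} treats general jump systems by a different algorithm, based on certainty equivalence and added excitation.\par
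This work gives a proof in six short lemmas, which rests on three observations. First, optimism makes the value function of the \emph{true} system a Lyapunov function for every optimistic model. One function therefore telescopes over the whole horizon, and switching terms do not arise. Second, the closed-loop gain is dominated by an i.i.d.\ sequence $\xi(t)$ that does not depend on the learning rule. A one-line moment recursion then replaces the large deviation analysis of the channel over all time windows, and no bound on $\max_t|x(t)|$ is needed. Third, an episode is either short, or none of its counters doubles before it ends. In both cases the Cauchy--Schwarz inequality bounds its regret, so we need neither the elliptical potential lemma nor a bound on the overshoot of the counters.\par
The margin of stability says that $\bE\log\xi<0$. For every $s>0$ with $\bE\xi^s<1$ we obtain regret
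\begin{align*}
\tilde O\big(\sqrt L\,\delta^{-2/s}\,T^{\max\{1/2,\,2/s\}}\big).
\end{align*}
If $\xi\le1$, we obtain the rate $\tilde O(\sqrt{LT})$ of~\cite{sk}. Both bounds hold for every $L\ge1$, with the smaller failure probability $7\delta$. The distinction between the two cases is not made in~\cite{sk}, but it is unavoidable. The Appendix shows that if $\xi$ can exceed $1$, the stated rate fails for some initial controller, and for all controllers if the plant has open-loop gain above $1$. It also shows that the regret can be $T^{2/3}$ with constant probability, and linear if no packet is ever lost. These examples are not used in the proof.\par
Our tools are known. The self-normalized inequality is from~\cite{dkl,aps}, and episode-wise accounting under a doubling rule is from~\cite{jaksch}. Expanding the cost around the true value function is usual in the analysis of certainty equivalence, e.g.~\cite{jedra}, and the scalar form of optimism was exploited for Thompson sampling in~\cite{al18}. Moment bounds and heavy tails for random linear recursions go back to~\cite{kesten,vervaat}. A similar contrast between polynomial and logarithmic dependence on $1/\delta$ appears in the upper bounds of~\cite{sattar}.

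\section{System Model}
We use the scalar model of~\cite{sk}. Starting from a fixed $x(1)$,
\begin{align*}
x(t+1)=A_\star x(t)+B_\star\ell(t)u(t)+w(t).
\end{align*}
The channel states $\ell(t)$ are i.i.d.\ Bernoulli with mean $p_\star$. The channel is lossy, that is, $q:=1-p_\star>0$. The controller observes $x(t)$ and $\ell(t)$ before choosing $u(t)$. It does not know $\theta_\star:=(A_\star,B_\star,p_\star)$, but knows a bound $M$ on $|A_\star|$ and $|B_\star|$.

The noise is i.i.d., independent of the channel, and has variance $\sigma_w^2>0$. It is Gaussian or, more generally, $\sigma$-sub-Gaussian: $\bE e^{\mu w}\le e^{\mu^2\sigma^2/2}$ for all $\mu\in\bR$. Integrating the tail bound $\bP(|w|>y)\le2e^{-y^2/(2\sigma^2)}$ gives
\begin{align}\label{eq:mom}
\bE w^{2k}\le 2\,k!\,(2\sigma^2)^k,\qquad k\in\bN.
\end{align}
Let $c(t):=Qx^2(t)+Ru^2(t)$, where $Q>0$ and $R\ge0$, and let $J_\theta$ be the optimal average cost under the parameter $\theta$. The regret is
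\begin{align*}
\cR(T):=\sum_{t=1}^Tc(t)-TJ_{\theta_\star}.
\end{align*}

\section{Preliminaries on Jump Markov Linear Systems}
For a known, mean-square stabilizable $\theta=(A,B,p)$, the optimal control has the form $u(t)=K_\theta\ell(t)x(t)$, and $J_\theta=\sigma_w^2P_\theta$, where $P_\theta\ge Q$ satisfies
\begin{align}\label{eq:ric}
P_\theta={}&Q+pRK_\theta^2\notag\\
&+P_\theta\big[(1-p)A^2+p(A+BK_\theta)^2\big].
\end{align}
This is the pair of coupled Riccati equations~\cite{costa}, averaged over the channel state.

The learning rule searches a set $\Theta\ni\theta_\star$ of such parameters. As in~\cite{sk}, we take $K_{\max}:=\sup_{\theta\in\Theta}|K_\theta|$ and
\begin{align*}
G:=\sup_{\theta\in\Theta,\,\ell\in\{0,1\}}\max\{|A+\ell BK_\theta|,\,|A_\star+\ell B_\star K_\theta|\}
\end{align*}
to be finite. Put
\begin{align*}
P:=P_{\theta_\star},\qquad D:=RK_{\max}^2+P(1+G^2).
\end{align*}

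\emph{Notation}: Time intervals $[a,b]$ consist of integers. We write $y^+:=\max\{y,0\}$ and, for any $s>0$, $\|X\|_s:=(\bE|X|^s)^{1/s}$.

\section{The Learning Rule UCB-NCS}\label{sec:rule}
The rule applies $u(t)=0$ whenever $\ell(t)=0$. It keeps three nondecreasing counters,
\begin{align*}
V_1(t)&:=\lambda+\textstyle\sum_{j<t}(1-\ell(j))x^2(j),\\
V_2(t)&:=\lambda+\textstyle\sum_{j<t}u^2(j),\qquad V_3(t):=t,
\end{align*}
and the estimates
\begin{align*}
\hat A(t)&:=\textstyle\sum_{j<t}(1-\ell(j))x(j)x(j+1)/V_1(t),\\
\hat B(t)&:=\textstyle\sum_{j<t}u(j)\big(x(j+1)-\hat A(t)x(j)\big)/V_2(t),\\
\hat p(t)&:=\textstyle\sum_{j\le t}\ell(j)/t.
\end{align*}
The confidence set $\cC(t)$ is the box with center $(\hat A(t),\hat B(t),\hat p(t))$ and radii
\begin{align*}
\beta_1(t)&:=\frac{\gamma_1(t)}{\sqrt{V_1(t)}},\qquad
\beta_2(t):=\frac{\gamma_2(t)}{\sqrt{V_2(t)}}+\kappa(t)\beta_1(t),\\
\beta_3(t)&:=\sqrt{\log(T/\delta)/t},
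\end{align*}
where
\begin{align*}
\gamma_i(t)&:=\sigma\sqrt{\log\big(V_i(t)/(\lambda\delta^2)\big)}+M\sqrt\lambda,\\
\kappa(t)&:=\big|\textstyle\sum_{j<t}u(j)x(j)\big|/V_2(t).
\end{align*}

\begin{algorithm}
\caption{UCB-NCS~\cite{sk}}\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE $T$, $\lambda>0$, $\delta\in(0,1/7)$, $L\in\bN$, any $\theta(0)\in\Theta$
\STATE $\tau\leftarrow1$
\FOR{$t=1,\ldots,T$}
\IF{$t-\tau\ge L$ and $V_i(t)\ge2V_i(\tau)$ for some $i$}
\STATE Start a new episode: $\tau\leftarrow t$
\STATE Choose $\theta(t)\in\arg\min\{J_\theta:\theta\in\cC(t)\cap\Theta\}$
\ELSE
\STATE $\theta(t)\leftarrow\theta(t-1)$
\ENDIF
\STATE Apply $u(t)=K_{\theta(t)}\ell(t)x(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Like~\cite{sk}, we assume that a minimizer can be selected in line 5. If the feasible set is empty, the old parameter is kept. The pseudocode of~\cite{sk} leaves the initial parameter open, and we allow any choice. Since $V_3(L+1)\ge2V_3(1)$, the first episode has at most $L$ slots.

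The radii differ from those printed in~\cite{sk} in three respects, each made so that $\cC(t)$ covers $\theta_\star$.
\begin{itemize}
\item Our $\gamma_i$ replaces $\sqrt{\log(\lambda V_i/\delta)}+\sqrt\lambda$, which omits the scales $\sigma$ and $M$.
\item Our $\kappa(t)$ replaces $K_{\max}$, which does not bound it. Under a constant gain $K\neq0$ and with $p_\star>0$, we have $\kappa(t)\to1/|K|$.
\item In $\beta_3$, $\log(T/\delta)$ replaces $\log(1/\delta)$, which is too small by the law of the iterated logarithm.
\end{itemize}
Section~\ref{sec:main} also bounds the regret for the printed radii, on the event that they cover $\theta_\star$.

\section{Large Deviation Bounds on Estimation Errors}
Let $\zeta_1,\zeta_2,\ldots$ denote the sequence
\begin{align*}
2(\ell(1)-p_\star),\ w(1)/\sigma,\ 2(\ell(2)-p_\star),\ w(2)/\sigma,\ \ldots
\end{align*}
Its terms are independent and $1$-sub-Gaussian. Weights $h_i$ are \emph{predictable} if each $h_i$ is a function of $\zeta_1,\ldots,\zeta_{i-1}$. In this order, $x(t)$ and $\theta(t-1)$ are determined before $\ell(t)$, while $\theta(t)$ and $u(t)$ are determined before $w(t)$.

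\begin{lemma}[Self-normalized bound~\cite{dkl,aps}]\label{lem:sn}
Let $h_i$ be predictable, $\nu>0$, $Z_n:=\sum_{i\le n}h_i\zeta_i$ and $H_n:=\nu+\sum_{i\le n}h_i^2$. With probability at least $1-\delta$,
\begin{align*}
Z_n^2\le H_n\log\big(H_n/(\nu\delta^2)\big)\quad\text{for all }n.
\end{align*}
\end{lemma}
\begin{proof}
For each $\mu$, $\exp(\mu Z_n-\mu^2(H_n-\nu)/2)$ is a nonnegative supermartingale starting at $1$. So is its average over $\mu\sim N(0,1/\nu)$, which equals $\sqrt{\nu/H_n}\exp(Z_n^2/(2H_n))$. By the maximal inequality, this average ever exceeds $1/\delta$ with probability at most $\delta$.
\end{proof}

\begin{lemma}\label{lem:cover}
The event $\cE:=\{\theta_\star\in\cC(t)\ \forall t\in[1,T]\}$ satisfies $\bP(\cE^c)\le3\delta$.
\end{lemma}
\begin{proof}
With sums over $j<t$ and time arguments omitted,
\begin{align*}
V_1\cdot(\hat A-A_\star)&=\textstyle\sum(1-\ell)xw-\lambda A_\star,\\
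V_2\cdot(\hat B-B_\star)&=\textstyle\sum uw-\lambda B_\star+(A_\star-\hat A)\sum ux.
\end{align*}
Apply Lemma~\ref{lem:sn} with $\nu=\lambda$ to the two noise sums, and use $\lambda\le\sqrt{\lambda V_i}$. This gives the radii $\beta_1,\beta_2$ outside an event of probability $2\delta$. By Hoeffding's inequality, $|\hat p(t)-p_\star|>\beta_3(t)$ for some $t\le T$ with probability at most $2T(\delta/T)^2\le\delta$.
\end{proof}

\section{Moment Bounds on the System State}
We make the stability assumption of~\cite{sk}.
\begin{assumption}[Margin of stability]\label{ass}
There are $\eta,\epsilon>0$ such that, for all $\theta\in\Theta$,
\begin{align*}
\bE\log|A_\star+\ell(1)B_\star K_\theta|<-\eta-\epsilon.
\end{align*}
\end{assumption}
Define
\begin{align*}
a(t)&:=A_\star+\ell(t)B_\star K_{\theta(t)},\\
\xi(t)&:=\sup_{\theta\in\Theta}|A_\star+\ell(t)B_\star K_\theta|.
\end{align*}
Then $x(t+1)=a(t)x(t)+w(t)$ and $|a(t)|\le\xi(t)$. The $\xi(t)$ are i.i.d.\ copies of a variable $\xi$ with at most two values. Only the value at $\ell=1$ involves $\theta$, so Assumption~\ref{ass} gives $\bE\log\xi<-\eta$.

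Call $s>0$ \emph{admissible} if $\|\xi\|_s<1$. Since $\|\xi\|_s\to\exp(\bE\log\xi)$ as $s\downarrow0$, all small $s$ are admissible, with $\|\xi\|_s\le e^{-\eta}$. Fix an admissible $s$, let $v:=\min\{s,1\}$, and put
\begin{align}
m_s&:=\Big(|x(1)|^v+\frac{\|w\|_s^v}{1-\|\xi\|_s^v}\Big)^{1/v},\notag\\
g&:=\max\big\{1,\ \sigma,\ m_s\,\delta^{-1/s}\,T^{(1/s-1/4)^+}\big\}.\label{def:g}
\end{align}

\begin{lemma}\label{lem:state}
The event $\cH:=\{\sum_{t\le T}x^4(t)\le Tg^4\}$ satisfies $\bP(\cH^c)\le\delta$.
\end{lemma}
\begin{proof}
Since $\|\cdot\|_s^v$ is subadditive and $\xi(t)$ is independent of $x(t)$,
\begin{align*}
\|x(t+1)\|_s^v\le\|\xi\|_s^v\,\|x(t)\|_s^v+\|w\|_s^v.
\end{align*}
Hence $\|x(t)\|_s\le m_s$ for all $t$. By Markov's inequality, $\frac1T\sum_{t\le T}|x(t)|^s\le m_s^s/\delta$ with probability at least $1-\delta$. Finally,
\begin{align*}
\Big(\frac1T\sum_{t\le T}x^4(t)\Big)^{\frac14}\le T^{(\frac1s-\frac14)^+}\Big(\frac1T\sum_{t\le T}|x(t)|^s\Big)^{\frac1s},
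\end{align*}
because $y\mapsto y^{s/4}$ is convex for $s\ge4$ and subadditive for $s\le4$.
\end{proof}

On $\cH$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:cs}
\sum_{t\in I}x^2(t)\le g^2\sqrt{|I|\,T}\quad\text{for every }I\subseteq[1,T].
\end{align}
Define the deterministic quantities
\begin{align*}
\bar V&:=T\big(2+(1+K_{\max}^2)g^2/\lambda\big),\quad f:=1+3\log_2\bar V,\\
\gamma&:=(1+\sigma)\sqrt{\log(\bar V/\delta^2)}+M\sqrt\lambda,\quad Y:=\gamma g^2\sqrt T.
\end{align*}
On $\cH$ and for $t\le T$, \eqref{eq:cs} shows that $V_i(t)\le\bar V\,V_i(1)$ for each $i$. Consequently $\gamma_1(t)$, $\gamma_2(t)$ and $\sqrt t\,\beta_3(t)$ are at most $\gamma$. The product $V_1V_2V_3$ at least doubles from the start of one episode to the start of the next, so on $\cH$ there are at most $f$ episodes.

\section{Regret Analysis of UCB-NCS}
We measure every model against the single function $Px^2$. For $\theta=(A,B,p)\in\Theta$ and $\ell\in\{0,1\}$, let
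\begin{align*}
\phi_\theta(\ell):=Q+\ell RK_\theta^2+P(A+\ell BK_\theta)^2-P.
\end{align*}
Let $d(t):=\phi_{\theta(t-1)}(1)-\phi_{\theta(t-1)}(0)$. It is determined before $\ell(t)$, and $|d(t)|\le D$. Define
\begin{align*}
r(t):={}&Q+\ell(t)RK_{\theta(t)}^2+Pa^2(t)-P\\
&-d(t)(\ell(t)-p_\star),\\
z(t):={}&d(t)x^2(t)(\ell(t)-p_\star)+2Pa(t)x(t)w(t).
\end{align*}

\begin{lemma}\label{lem:dec}
We have $\cR(T)\le\cR_1+\cR_2$, where
\begin{align*}
\cR_1&:=Px^2(1)+\sum_{t\le T}z(t)+P\sum_{t\le T}(w^2(t)-\sigma_w^2),\\
\cR_2&:=\sum_{t\le T}r(t)x^2(t).
\end{align*}
Always $r(t)\le2D$. If $\theta(t)=\theta(t-1)=\theta=(A,B,p)$ and $J_\theta\le J_{\theta_\star}$, then
\begin{align}\label{eq:step}
r(t)x^2(t)\le{}&D\big(|A-A_\star|+|p-p_\star|\big)x^2(t)\notag\\
&+D|B-B_\star|\,|u(t)x(t)|.
\end{align}
\end{lemma}
\begin{proof}
Squaring $x(t+1)=a(t)x(t)+w(t)$ gives
\begin{align*}
&c(t)-J_{\theta_\star}+Px^2(t+1)-Px^2(t)\\
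&\qquad=r(t)x^2(t)+z(t)+P(w^2(t)-\sigma_w^2).
\end{align*}
Summing over $t$ proves the first claim. The second follows from $Q\le P$ and $|a(t)|\le G$.

For the third, $J_\theta\le J_{\theta_\star}$ means $P_\theta\le P$, so by~\eqref{eq:ric}
\begin{align*}
\bar\phi&:=p\phi_\theta(1)+(1-p)\phi_\theta(0)\\
&\phantom{:}=(Q+pRK_\theta^2)(1-P/P_\theta)\le0.
\end{align*}
Let $\tilde a:=A+\ell(t)BK_\theta$. Since $\phi_\theta(\ell)=\bar\phi+d(t)(\ell-p)$ for $\ell\in\{0,1\}$,
\begin{align*}
r(t)=\bar\phi+d(t)(p_\star-p)+P\big(a^2(t)-\tilde a^2\big).
\end{align*}
The last term is at most $2PG|a(t)-\tilde a|$, and $2PG\le D$. Multiplying by $x^2(t)$ gives~\eqref{eq:step}.
\end{proof}

\subsection{Bounding $\cR_1$}
\begin{lemma}[Bounding $\cR_1$]\label{lem:r1}
Let
\begin{align}\label{def:U1}
\cU_1:=Px^2(1)+2DY+4P\sigma^2\sqrt T\log(e/\delta).
\end{align}
There is an event $\cG$ with $\bP(\cG^c)\le3\delta$ such that, on $\cG\cap\cH$, we have $\cR_1\le\cU_1$ and
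\begin{align}\label{eq:share}
\sum_{t\le n}(\ell(t)-p_\star)x^2(t)\le Y\quad\text{for all }n\le T.
\end{align}
\end{lemma}
\begin{proof}
When $\sum_{i\le n}h_i^2\le\nu$, the bound of Lemma~\ref{lem:sn} implies $|Z_n|\le\gamma\sqrt{2\nu}$. We use this twice. The sum in~\eqref{eq:share} has weights $x^2(t)/2$, and on $\cH$ the choice $\nu=Tg^4/2$ bounds it by $Y$. The sum $\sum z(t)$ has weights $d(t)x^2(t)/2$ and $2\sigma Pa(t)x(t)$. On $\cH$ their squares add up to at most $D^2T(g^4+\sigma^2g^2)$, so the choice $\nu=2D^2Tg^4$ bounds it by $2DY$.

Next let $\mu:=1/(4\sigma^2\sqrt T)$. By~\eqref{eq:mom},
\begin{align*}
\bE e^{\mu w^2}\le1+\mu\sigma_w^2+2\sum_{k\ge2}(2\mu\sigma^2)^k\le e^{\mu\sigma_w^2+1/T}.
\end{align*}
Markov's inequality now gives $\sum_{t\le T}(w^2(t)-\sigma_w^2)\le\mu^{-1}\log(e/\delta)$ with probability at least $1-\delta$. Let $\cG$ be the intersection of the three events used.
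\end{proof}

\subsection{Bounding $\cR_2$}
\begin{lemma}[Bounding $\cR_2$]\label{lem:r2}
On $\cE\cap\cG\cap\cH$,
\begin{align}\label{def:U2}
\cR_2\le\cU_2:=f\cdot\big(3Dg^2\sqrt{LT}+12DY/q\big).
\end{align}
\end{lemma}
\begin{proof}
We show that each episode $[\tau,\tau']\subseteq[1,T]$ contributes at most $\cU_2/f$. By $r(t)\le2D$ and~\eqref{eq:cs}, any set of at most $2L$ slots contributes at most $3Dg^2\sqrt{LT}$. This settles episodes with at most $L$ slots, including the first one. In a longer episode it settles the slots $\tau$ and $\tau'$, and it remains to bound the contribution of $I:=[\tau+1,\tau'-1]$ by $12DY/q$.

No episode began at $\tau'$ although $\tau'-\tau\ge L$, so
\begin{align}\label{eq:nodouble}
V_i(\tau')<2V_i(\tau),\qquad i=1,2,3.
\end{align}
Let $S:=\sum_{t<\tau'}x^2(t)$. By~\eqref{eq:cs} and $g\ge1$, we have $\gamma\sqrt S\le Y$. If $qS\le2Y$, then $I$ contributes at most $2DS\le4DY/q$. Suppose therefore that $qS>2Y$. Each counter in~\eqref{eq:nodouble} now controls one parameter.

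\emph{Parameter $A$.} Since $q=(1-\ell(t))+(\ell(t)-p_\star)$, \eqref{eq:share} gives $qS\le V_1(\tau')+Y\le2V_1(\tau)+qS/2$. Thus $V_1(\tau)\ge qS/4$, and
\begin{align*}
\beta_1(\tau)S\le2\gamma\sqrt{S/q}\le2Y/q.
\end{align*}

\emph{Parameter $B$.} Both $\sum_{t\in I}u^2(t)$ and $\sum_{t<\tau}u^2(t)$ are at most $V_2(\tau)$. By Cauchy--Schwarz, $\sum_{t\in I}|u(t)x(t)|\le\sqrt{V_2(\tau)S}$ and $\kappa(\tau)\le\sqrt{S/V_2(\tau)}$. Hence
\begin{align}\label{eq:B}
\beta_2(\tau)\sum_{t\in I}|u(t)x(t)|\le\gamma\sqrt S+\beta_1(\tau)S\le3Y/q.
\end{align}

\emph{Parameter $p$.} Since $|I|\le\tau$, \eqref{eq:cs} gives
\begin{align*}
\beta_3(\tau)\sum_{t\in I}x^2(t)\le Y.
\end{align*}

On $\cE$, $\theta_\star$ is feasible at time $\tau$. Thus $J_{\theta(\tau)}\le J_{\theta_\star}$, and the $i$-th coordinates of $\theta(\tau)$ and $\theta_\star$ differ by at most $2\beta_i(\tau)$. Summing~\eqref{eq:step} over $I$ gives at most $2D(2+3+1)Y/q$.
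\end{proof}

\section{Main Result}\label{sec:main}
\begin{theorem}[Bound on Regret]\label{thm}
Let Assumption~\ref{ass} hold, and let $s$ be admissible. For every input, Algorithm~\ref{algo} satisfies
\begin{align*}
\cR(T)\le\cU_1+\cU_2
\end{align*}
with probability at least $1-7\delta$, where $\cU_1,\cU_2$ are given by~\eqref{def:U1} and~\eqref{def:U2}. Moreover:
\begin{enumerate}
\item[(a)] If $\xi\le1$ almost surely, then $s=2\lceil\log(1/\delta)\rceil$ is admissible and gives
\begin{align*}
\cU_1+\cU_2=\tilde O\big(\sqrt{LT}\big).
\end{align*}
\item[(b)] In general, every fixed admissible $s$ gives
\begin{align*}
\cU_1+\cU_2=\tilde O\big(\sqrt L\,\delta^{-2/s}\,T^{\max\{1/2,\,2/s\}}\big).
\end{align*}
In particular, the bound is $\tilde O(\sqrt{LT/\delta})$ if $\bE\xi^4<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:dec}--\ref{lem:r2}, the bound holds on $\cE\cap\cG\cap\cH$, whose complement has probability at most $3\delta+3\delta+\delta$. Part (b) follows from~\eqref{def:g}.

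In part (a), $s\ge4$ is even, so $\|w\|_s\le\sigma\sqrt s$ by~\eqref{eq:mom}. Also $\delta^{-1/s}\le2$. Assumption~\ref{ass} gives $\rho:=\bP(\xi\le e^{-\eta})>0$, and
\begin{align*}
\|\xi\|_s\le(\bE\xi)^{1/s}\le1-\rho(1-e^{-\eta})/s.
\end{align*}
Hence $s$ is admissible, and
\begin{align}\label{eq:gpoly}
g\le1+2|x(1)|+\frac{s}{\rho}\cdot\frac{2\sigma\sqrt s}{1-e^{-\eta}},
\end{align}
which is polylogarithmic in $1/\delta$.
\end{proof}

\emph{Comparison with~\cite{sk}.} Lemma~4 of~\cite{sk} uses contraction at rate $\eta$ over windows of every length, including those shorter than $L$. Assumption~\ref{ass} does not imply this, but $\xi\le e^{-\eta}$ does. In that case $\|\xi\|_s\le e^{-\eta}$, so the factor $s/\rho$ drops out of~\eqref{eq:gpoly}, and our bound has order
\begin{align*}
f\sqrt T\,\log(1/\delta)\big(\sqrt L+\sqrt{\log(T/\delta)}\big).
\end{align*}
The bound of~\cite{sk}, with its factor $\log(V_1(T)/\lambda)$ counted as $f$, has the larger order $f\sqrt{LT}\log^{7/4}(T/\delta)$. The problem dependent constants differ; ours contain $1/q$.

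\emph{The printed radii.} Apart from Lemma~\ref{lem:cover}, the proof uses only upper bounds on the radii. For those printed in~\cite{sk}, add $\sqrt{\log((1+\lambda^2)\bar V/\delta)}+\sqrt\lambda$ to $\gamma$. The only other change is in~\eqref{eq:B}, whose middle expression becomes $\gamma\sqrt S+K_{\max}^2\beta_1(\tau)S$. Thus $\cR(T)\le\cU_1+(1+K_{\max}^2)\cU_2$ with probability at least $\bP(\cE)-4\delta$.

\section{Conclusion and Future Work}
The regret of UCB-NCS is governed by $\sum_tx^4(t)$ and by the number of episodes, and both have elementary bounds. This yields the rate $\tilde O(\sqrt{LT})$ when $\xi\le1$, and a bound in terms of the moments of $\xi$ otherwise.\par
Two questions remain. One is whether $\xi$ in part (b) can be replaced by the gain of the optimal closed loop when $\delta$ is fixed. The other concerns vector systems, where ordering the costs $J_\theta$ does not order the Riccati solutions, so that Lemma~\ref{lem:dec} needs a substitute.

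\appendix
The following examples show that the changes to the statement of~\cite{sk} are necessary. They apply to both the printed and the corrected radii.

\begin{lemma}[Necessity of $\xi\le1$ in part (a)]\label{lem:nec}
Suppose $\bP(\xi>1)>0$, and let $L=\lceil\log^3T\rceil$. There are $\theta(0)\in\Theta$ and $k>0$ such that, for all large $T$ and all $\delta$,
\begin{align*}
\bP(\cR(T)\ge T)\ge T^{-k}.
\end{align*}
If $|A_\star|>1$, this holds for every controller.
\end{lemma}
\begin{proof}
If $|A_\star|>1$, put $a:=A_\star$ and $j:=0$. Otherwise $p_\star>0$, and we can choose $\theta(0)$ so that $a:=A_\star+B_\star K_{\theta(0)}$ has $|a|>1$; put $j:=1$. Let $n:=\lceil\log T/\log|a|\rceil$, so that $n+2\le L\le T$ for large $T$.

Given $\ell(1)=\cdots=\ell(n+1)=j$, we have $x(n+2)=a^n(w(1)+y)$ with $y$ independent of $w(1)$. As $w$ is centered and nondegenerate, there is $c>0$ with $\bP(w\ge c)\ge c$ and $\bP(w\le-c)\ge c$. So $|x(n+2)|\ge cT$ with probability at least $c\,\bP(\ell(1)=j)^{n+1}$, which exceeds $T^{-k}$ for a constant $k$. On this event $\cR(T)\ge Qc^2T^2-TJ_{\theta_\star}\ge T$.
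\end{proof}

Take $\delta=T^{-k-1}$ and $\alpha=(k+3)\log T$. For large $T$, the requirement $L>(2\alpha p_\star q/\epsilon^2)^2$ of~\cite{sk} holds, and $7\delta+T^2/L^\alpha<T^{-k}$. The bound of~\cite{sk} is then at most $\sqrt T$ times a polylogarithm of $T+V_1(T)+V_2(T)$. On the event $\cR(T)\ge T$ this last sum is $O(\cR(T))$, so the bound is violated. Lemma~\ref{lem:nec} therefore contradicts the printed theorem. The next lemma gives a system with $|A_\star|>1$ that satisfies Assumption~\ref{ass}, and shows that fixing $\delta$ does not restore the rate.

\begin{lemma}[Sharpness of the exponent in part (b)]
Let $\theta_\star=(2,1,7/8)$, $\Theta=\{\theta_\star\}$, $Q=1$, $R=0$, $x(1)=0$ and $w\sim N(0,1)$. Then Assumption~\ref{ass} holds, and every $s<3$ is admissible. There is $c>0$ such that $\bP(\cR(T)\ge T^{2/3})\ge c$ for all large $T$ of the form $8^n$.
\end{lemma}
\begin{proof}
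Here $K_{\theta_\star}=-2$, $J_{\theta_\star}=2$ and $a(t)=\xi(t)=2(1-\ell(t))$. So $\bE\log\xi=-\infty$ and $\bE\xi^s=2^s/8$. For $t\ge2$, let $N_t$ be the length of the run of losses within $[2,t-1]$ that ends at $t-1$. Then $\bP(N_t=i)\le8^{-i}$. Given the channel, $x(t)=\sum_{i=0}^{N_t}2^iw(t-1-i)$ is Gaussian with variance between $4^{N_t}$ and $2\cdot4^{N_t}$.

Let $y_t:=x^2(t)\mathbf 1\{N_t\le n\}$ and $Z:=\sum_{t=2}^Ty_t$. Since $\bE x^2(t)=2-2^{2-t}$ and $\bE[x^2(t)-y_t]\le2\cdot2^{-n}$,
\begin{align*}
\bE Z\ge2T-4-2\cdot4^n.
\end{align*}
For $h\ge0$, the variable $y_{t+h}\mathbf 1\{N_{t+h}<h\}$ is independent of $y_t$, while $N_{t+h}=i\ge h$ forces $N_t=i-h$. Hence
\begin{align*}
\mathrm{Cov}(y_t,y_{t+h})\le12\sum_{i\le n}8^{-i}4^{2i-h}\le24\cdot2^n4^{-h},
\end{align*}
and $\mathrm{Var}\,Z\le64\cdot16^n$. Fix $j:=13$. By Chebyshev's inequality, $Z\ge\bE Z-4^{n+j}/2$ except with probability $256\cdot16^{-j}$.

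For $T/2<t\le T$, the event $\{N_t=n+j,\ x^2(t)\ge4^{n+j}\}$ has probability between $8^{-n-j}/4$ and $8^{-n-j}$. Any two of these events are disjoint or independent. By Bonferroni's inequality, one of them occurs with probability at least $8^{-j}/16$. So, with probability at least $8^{-j}/16-256\cdot16^{-j}>0$,
\begin{align*}
\cR(T)\ge Z+4^{n+j}-2T\ge4^n=T^{2/3}.
\end{align*}
\end{proof}

\begin{lemma}[Necessity of $q>0$]
If $p_\star=1$, the regret can be linear even when $\xi\le1/2$.
\end{lemma}
\begin{proof}
Let $Q=R=\lambda=M=1$, $\theta_\star=(1/2,1,1)$, $\theta(0)=(0,1,1)$ and $\Theta=\{\theta_\star,\theta(0)\}$. Then $\xi\le1/2$, $K_{\theta(0)}=0$ and $P_{\theta(0)}=1<P<5/4$. While $u\equiv0$, we have $\hat A=\hat B=0$, $\hat p=1$ and $\beta_2\ge1$. Thus $\theta(0)$ stays feasible and is selected forever, and $\cR(T)/T\to\sigma_w^2(4/3-P)>0$ almost surely.
\end{proof}

\end{document}
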